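# AUGMENTING NEAR BASIC SOLUTIONS IN NETWORKS AND GRAPHS

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1. Introduction
2. Runs and Their Width
3. The Approach to a Limit
4. Network Flows
5. Long Runs in Networks
6. The Number of Arcs
7. Flows with Gains
8. Augmenting in an Undirected Graph
9. References

## 1. Introduction

This paper concerns augmenting path methods for three linear programs: maximum flow in a network, Phase I for flows with gains, and Phase I in an undirected graph. Johnson [6] solves all three by moving from one basic solution to another. He also explains why the Ford-Fulkerson procedure can fail to terminate on irrational capacities: the arcs strictly between their bounds are allowed to form cycles. His remedy is to allow no such cycle. The question here is how many cycles can be tolerated, and how much each further cycle costs.

The cost can be measured exactly. An infinite sequence of augmentations converges, and the procedure can be resumed from its limit. The length of a run is then an ordinal number, as in Backman and Huynh [1]. Length $\omega$ means one infinite sequence, length $\omega^2$ means an infinite sequence of infinite sequences, and so on.

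Define the *width* of a run to be the least $d$ such that all of its solutions lie on faces of the feasible polytope of dimension at most $d$. Johnson's algorithms have width zero. For finite real capacities and arbitrary choices of augmenting direction, the answer is as follows.

| Problem | Least width of a run of length at least $\omega^j$, $j\ge1$ | Data sufficient to attain it |
|---|---|---|
| Network flow | $2j+1$ | one irrational capacity |
| Undirected graph | $j+1$ | integers |
| Flows with gains | $j$ | integers, with gains $1,\frac12,\frac14$ |

In a network, a run of length $\omega^j$ needs $2j$ independent cycles among the arcs strictly between their bounds, and $2j$ are enough. In particular, **the Ford-Fulkerson procedure terminates on real capacities whenever these arcs never contain more than one cycle.** In an undirected graph, augmentation along alternating paths and odd cycles always terminates at width one. At width two it can continue forever even on integer data, in a graph with five edges. With gains, width one is already enough for an infinite run.

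The first infinite run in a network was given by Ford and Fulkerson [5]. Zwick [8] found a smallest example, and Takahashi [7] simplified it. Dinits [3] and Edmonds and Karp [4] obtain termination by restricting the paths, whereas the restriction here is on the solutions. That augmentation can zigzag forever in a general linear program is well known; see [2] for rules which terminate.

The closest work is [1]. It shows that a network with $n$ arcs has no run longer than $\omega^n$, and that $\omega^{\lfloor n/25\rfloor}$ can be reached. Section 6 shows that, with parallel arcs allowed, the fewest arcs permitting a run of length $\omega^j$ is $2j+6$ or $2j+7$. Hence the largest exponent is exactly $(n-7)/2$ for odd $n\ge7$. For even $n$ it is determined only to within one.

Three ideas are taken from [1]: induction on the exponent at limit stages, simulation of the Euclidean algorithm, and the use of one copy of an example to recharge another. The use of the golden ratio goes back to [5] and [8].

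## 2. Runs and Their Width

Each problem has the form

$$\text{maximize } \varphi(x)\quad\text{subject to}\quad Ax=b,\quad 0\le x\le\alpha, \tag{1}$$

where $\varphi$ is linear and the bounds $\alpha_k$ are finite and positive.

### Definitions

*Free Variable, Nullity:* Variable $k$ is free at a feasible solution $x$ if $0<x_k<\alpha_k$. Let $F(x)$ be the set of free variables, and let $L(x)$ be the space of solutions of $Ap=0$ which vanish outside $F(x)$. The nullity $d(x)$ is the dimension of $L(x)$. It is also the dimension of the smallest face containing $x$, and it is zero exactly when $x$ is basic.

*Direction, Augmentation, Step:* A direction is a solution of $Ap=0$, $\varphi(p)=1$, whose support is minimal among the non-zero solutions of $Ap=0$. There are finitely many directions. An augmentation replaces $x$ by $x+\theta p$, where the step $\theta$ is positive and as large as feasibility permits. A variable which thereby reaches a bound is said to block.

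*Run, Stage, Width:* A run of length $\Lambda$ is a family of feasible solutions $x^\xi$, one for each ordinal, or stage, $\xi\le\Lambda$. Each $x^{\xi+1}$ comes from $x^\xi$ by an augmentation. At a limit ordinal, the solution is the limit of the earlier ones. This limit exists because the sum of the steps is bounded by the range of $\varphi$.

The first solution is arbitrary, and the last need not be optimal. Thus any interval of a run is again a run. The width of a run is the largest of the numbers $d(x^\xi)$.

### The Three Problems

*Network Flow:* The network has $m$ vertices and $n$ arcs, and parallel arcs are allowed. Flow is conserved except at a source $s$ and a sink $t$, and $\varphi$ is the net flow out of $s$. The directions are the simple paths from $s$ to $t$, with entry $+1$ on forward arcs and $-1$ on reverse arcs.

Let $c(x)$ be the number of independent cycles formed by the free arcs, without regard to orientation. Then $d(x)=c(x)+1$ if the free arcs join $s$ to $t$, and $d(x)=c(x)$ otherwise.

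*Flows with Gains:* The column of an arc of gain $\gamma\ne0$ has $1$ at its tail and $-\gamma$ at its head. Artificial variables record the unused supplies and unmet demands, and $\varphi$ is minus their sum. Here and in the next problem, the artificials are counted among the variables of (1) and are given upper bounds too large to be reached.

*Undirected Graph:* The column of an edge has $+1$ at both ends. Each vertex has an artificial with coefficient $+1$, and $\varphi$ is minus the sum of the artificials. The directions are of two kinds.

(i) A *path* is a simple path with an odd number of edges. Its entries are alternately $+\frac12$ and $-\frac12$, and the artificials at its two ends have entry $-\frac12$.

(ii) A *flower* is an odd cycle together with a simple path, the stem, which leads from a root to the cycle and meets the cycle only at its last vertex. The stem may have no edges. The artificial at the root has entry $-1$. The signs alternate along the stem and around the cycle, with absolute value $1$ on the stem and $\frac12$ on the cycle.

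To see this, note that the support of a direction is connected and contains an artificial. Removing that artificial leaves an independent set of columns. By theorem 5 and lemma 8 of [6], this set is either a tree with at most one artificial, or a graph with no artificial and exactly one cycle, which is odd. Every vertex met by the support is met by at least two of its columns, so only the two shapes above remain. A path of even length has $\varphi=0$. These are the changes of variables made by the alternating path algorithm of [6] when there are no slacks.

## 3. The Approach to a Limit

Consider a run whose length $\Lambda$ is a limit ordinal. Let $z$ be its last solution, and let $Z$ be the set of variables not free at $z$. At an earlier stage with solution $x$, put

$$\Delta=\varphi(z)-\varphi(x),\qquad r_k=|z_k-x_k|\quad(k\in Z).$$

Thus $\Delta$ is the sum of all the remaining steps. The numbers $r_k$ are called the *gaps*. The next solution is written $x'=x+\theta p$, and primes always refer to that next stage.

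**Lemma 1** The following hold at every stage $\xi<\Lambda$ from some stage on.

(a) $F(x)$ consists of $F(z)$ and the variables with positive gap.

(b) $0<\theta<\Delta$. Each gap $r_k$ changes by $\pm\theta p_k$. A blocking variable $k$ lies in $Z$ and has $r_k=\theta|p_k|>0$ and $r'_k=0$.

(c) $L(x)$ contains $L(z)$ and $z-x$, but $z-x$ is not in $L(z)$. Hence $d(x)\ge d(z)+1$.

(d) In a network or an undirected graph, $|z_k-x_k|\le\Delta$ for every variable $k$.

**Proof:** Let $\epsilon$ be the least positive number among the $z_k$ and the $\alpha_k-z_k$. From some stage on, every coordinate of $x$ differs from that of $z$ by less than $\epsilon$. A variable can then be at a bound only if it is at the same bound in $z$. This proves (a).

Further steps follow the present one, so $\theta<\Delta$. For $k\in Z$, the value $x_k$ stays on one side of $z_k$. Applying (a) to $x'$ now gives (b).

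Part (c) follows from (a) and the fact that some gap is positive. Part (d) holds because in those two problems no entry of a direction exceeds $1$ in absolute value. ∎

The stages covered by lemma 1 will be called *late*.

**Lemma 2** Suppose that in a given program every run of limit length has $d(x)\ge d(z)+a$ at its late stages. Then a run of length $\omega^j$, $j\ge0$, with last solution $z$ has width at least $d(z)+aj$.

**Proof:** The case $j=0$ is trivial. For $j\ge1$, choose a positive integer $i$ such that the stage $\omega^{j-1}i$ is late. The nullity there is at least $d(z)+a$. The interval from $\omega^{j-1}(i-1)$ to $\omega^{j-1}i$ is a run of length $\omega^{j-1}$, and the induction hypothesis applies to it. ∎

**Theorem 1** In any program (1), a run of length at least $\omega^j$ has width at least $j$.

**Proof:** Stop the run at stage $\omega^j$, and use lemma 1(c) and lemma 2 with $a=1$. ∎

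## 4. Network Flows

Theorem 1 can be improved for networks in two ways. Every limit costs two dimensions instead of one, and the outermost limit costs one more. In lemmas 3 to 6, the run is in a network and has limit length $\Lambda$. By lemma 1(b), every late step is equal to a gap lying strictly between $0$ and $\Delta$.

**Lemma 3** At a late stage, there is no $\delta>0$ such that every gap is either $\Delta$ or an integer multiple of $\delta$. Consequently, $d(x)\ge d(z)+2$.

**Proof:** Suppose there is such a $\delta$. Then $\theta$ is a positive multiple of $\delta$, and gaps which were multiples of $\delta$ remain so. A gap equal to $\Delta$ becomes at least $\Delta-\theta=\Delta'$, and so it equals $\Delta'$ by lemma 1(d). The supposition therefore holds again at the next stage. Infinitely many steps are then at least $\delta$, which is impossible.

Now suppose $d(x)=d(z)+1$. Restricting the vectors of $L(x)$ to the coordinates in $Z$ is a linear map with kernel $L(z)$, so its image is a line. Since $L(x)$ is defined by integer equations, this line is spanned by an integer vector. It contains the restriction of $z-x$. Hence all the gaps are integer multiples of one number, contradicting the first part. ∎

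**Lemma 4** If $d(x)=2$ at a late stage, then

$$z-x=\lambda g+\mu h,\qquad \Delta=\lambda+\mu,$$

where $g$ and $h$ are paths from $s$ to $t$ which have opposite signs on no arc. The numbers $\lambda$ and $\mu$ are positive, their ratio is irrational, and both occur as gaps.

**Proof:** By flow decomposition, $z-x$ is a non-negative combination of cycles and of paths between $s$ and $t$, each agreeing in sign with $z-x$. These all lie in the plane $L(x)$, so by Carathéodory's theorem two of them suffice. Write $z-x=\lambda g+\mu h$. Every gap is $0$, $\lambda$, $\mu$ or $\lambda+\mu$. By lemma 3, $\lambda$ and $\mu$ are positive and have irrational ratio.

Each of $\varphi(g),\varphi(h)$ is $0$ or $\pm1$, and lemma 1(d) gives

$$\lambda\varphi(g)+\mu\varphi(h)=\Delta\ge\max(\lambda,\mu).$$

If the two values are not both $1$, we may assume $\varphi(g)=1$ and $\varphi(h)=0$. Then $\Delta=\lambda$, and lemma 1(d) rules out the gap $\lambda+\mu$. This contradicts lemma 3 with $\delta=\mu$.

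Hence both values are $1$. If one of $\lambda,\mu$ did not occur as a gap, lemma 3 would fail with $\delta$ equal to the other. ∎

The next lemma shows that from such a stage the run is forced to imitate the Euclidean algorithm, and that doing so uses up all of $\Delta$.

**Lemma 5** If $d(x)=2$ at a late stage $\xi$, then $\Lambda=\xi+\omega$.

**Proof:** Say that a late stage has *modulus* $\mu>0$ if every gap is an integer multiple of $\mu$, or is $\Delta-\mu$, or is $\Delta$. By lemma 4, stage $\xi$ has a modulus.

Suppose a stage has modulus $\mu$ and its step $\theta$ is a multiple of $\mu$. Gaps which are multiples of $\mu$ remain so. Each number $\Delta-r_k$ decreases by $0$, $\theta$ or $2\theta$ and remains non-negative. Thus, if it was $0$ or $\mu$, it is still $0$ or $\mu$. The next stage therefore has modulus $\mu$.

Only finitely many steps can be multiples of $\mu$. At the first one which is not, $\theta$ is a gap smaller than $\Delta$, so $\theta=\Delta-\mu$ and $\Delta'=\mu$. Before this step, each gap is a multiple of $\mu$, or $\theta$, or $\theta+\mu$. Each changes by $0$ or $\pm\theta$, and afterwards lies in $[0,\mu]$. There are two cases.

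If $\theta>\mu$, each new gap is $0$, or $\mu$, or the one number in $(0,\mu)$ congruent to $-\theta$ modulo $\mu$. This contradicts lemma 3.

If $\theta<\mu$, each new gap is one of $0,\ \theta,\ 2\theta,\ \mu-\theta,\ \mu$. The new stage has modulus $\theta$.

Hence, finitely many steps after a stage of modulus $\mu$, there is a stage at which $\Delta=\mu$ and the step just taken is a modulus. Repeat the argument. The successive moduli are distinct terms of the convergent sum of the steps, so they tend to zero. Therefore $\Delta$ tends to zero along the stages $\xi+1,\xi+2,\dots$. Since $\Delta$ is positive before stage $\Lambda$, it follows that $\Lambda=\xi+\omega$. ∎

**Lemma 6** The equation $d(x)=2$ cannot hold at infinitely many consecutive late stages.

**Proof:** Suppose it holds at $x$ and $x'$. By lemma 4, write

$$z-x=\lambda g+\mu h,\qquad z-x'=\lambda'g'+\mu'h'.$$

It suffices to show that $g'$ and $h'$ have more arcs in common than $g$ and $h$.

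The step is $\lambda$ or $\mu$; say $\theta=\mu$. Then $\lambda'+\mu'=\lambda$, and

$$\lambda'g'+\mu'h'=\lambda g+\mu(h-p). \tag{2}$$

Each of $\lambda',\mu'$ is a gap, and so is the absolute value of an entry of the right side. It therefore has the form $\varepsilon\lambda+i\mu$, with $\varepsilon\in\{0,\pm1\}$ and $i$ an integer. Since $\lambda/\mu$ is irrational, the names can be chosen so that $\mu'=q\mu$ and $\lambda'=\lambda-q\mu$ for a positive integer $q$. Comparing coefficients of $\lambda$ and $\mu$ in (2) gives

$$g'=g,\qquad qg+h=qh'+p. \tag{3}$$

On an arc common to $g$ and $h$, the vector $qg+h$ has entry $\pm(q+1)$. By (3), this arc lies on both $h'$ and $p$. In particular, it is common to $g'$ and $h'$.

Suppose no other arc of $g$ lies on $h'$. Then (3) gives $p_k=qg_k$ on each remaining arc $k$ of $g$. The simple path $p$ thus contains all of $g$, and so $p=g$. But a blocking arc lies on $p$ and has gap $\mu$, while $|z_k-x_k|$ is $\lambda$ or $\lambda+\mu$ on every arc of $g$. This is a contradiction. ∎

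**Theorem 2** In a network with finite real capacities, a run of length at least $\omega^j$, $j\ge1$, has width at least $2j+1$. At some stage its free arcs form at least $2j$ independent cycles.

**Proof:** Stop the run at stage $\omega^j$. By lemma 3, every late stage has nullity at least $2$. If $j=1$, lemma 6 gives a stage of nullity at least $3$.

If $j\ge2$, then $\xi+\omega<\omega^j$ for all $\xi<\omega^j$. By lemma 5, every late stage has nullity at least $3$. Choose a late stage $\omega^{j-1}i$ with $i\ge1$, and apply lemma 2 with $a=2$ to the run of length $\omega^{j-1}$ ending there. The width is at least $3+2(j-1)$.

The last assertion follows from $c(x)\ge d(x)-1$. ∎

**Corollary 1** If the free arcs never contain more than one cycle, the Ford-Fulkerson procedure is finite. If they never contain a cycle, it makes fewer than $3^n$ augmentations.

**Proof:** The first statement is theorem 2 with $j=1$.

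For the second, record at each stage which arcs are empty, free and full. Suppose two stages have the same record. The difference of their flows is carried by the forest of free arcs. It is therefore $\tau g$, where $g$ is the path from $s$ to $t$ in that forest and $\tau$ is the sum of the intervening steps. Each arc of $g$ has changed by $\tau$, so every intervening augmentation uses all of $g$ and hence is along $g$. The last of them leaves an arc of $g$ at a bound, a contradiction. ∎

With one cycle there is no bound in terms of $n$ alone. Take arcs $(s,u),(s,v),(u,t),(v,t)$ of integer capacity $M$ and an arc $(u,v)$ of capacity $1$. The familiar run which crosses $(u,v)$ at every step has $2M$ augmentations, and $(u,v)$ is never free.

## 5. Long Runs in Networks

Let $\rho=(\sqrt5-1)/2$, so that $\rho+\rho^2=1$.

**Example 1** Fix $j\ge1$ and put $K=8j$. For $-2j\le i\le j$, take vertices $v_i$ and $u_i$. Let $s=v_{-2j}$, and let $t=v_{j+1}$ be one further vertex. There are three kinds of arcs.

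The arcs $(v_i,v_{i+1})$ and $(v_i,u_i)$ form a spanning tree and have capacity $(3j+2)K$. The arcs $(u_i,t)$ have capacity $K$. Finally, for $\ell=1,\dots,j$, *level* $\ell$ consists of the arcs

$$X_\ell=(u_{-2\ell},u_{\ell-1}),\qquad Y_\ell=(u_{1-2\ell},u_\ell),\qquad W_\ell=(u_{-2\ell},u_\ell).$$

These have capacity $1$, except that $Y_j$ has capacity $\rho$. The *charge* of a level arc is its capacity minus its flow.

A simple path of level arcs from $u_i$ to $u_k$, with $i<k$, extends to the simple path

$$s,\dots,v_i,u_i,\dots,u_k,v_k,\dots,t.$$

The following paths will be extended in this way. In each, the first index is smaller than the last.

| Path | Indices of its vertices $u_i$ | Charges lowered | Charges raised |
|---|---|---|---|
| $P_1$ | $-1,\ 1,\ -2,\ 0$ | $X_1,Y_1$ | $W_1$ |
| $P_\ell$, $\ell\ge2$ | $1-2\ell,\ \ell,\ -2\ell,\ \ell-1,\ 2-2\ell$ | $X_\ell,Y_\ell$ | $W_\ell,W_{\ell-1}$ |
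| $Q_\ell$ | $\ell-1,\ -2\ell,\ \ell$ | $W_\ell$ | $X_\ell$ |
| $R_\ell$ | $-2\ell,\ \ell,\ 1-2\ell$ | $W_\ell$ | $Y_\ell$ |

Say that level $\ell$ *holds* $\lambda$ if the charges of $X_\ell,Y_\ell,W_\ell$ are $\lambda,\rho\lambda,0$. The following algorithm starts with level $\ell$ holding $\lambda>0$ and all lower levels holding $0$.

### Discharge Algorithm for Level $\ell$

*Step 1:* Augment along $P_\ell$, then $R_\ell$, and then, if $\ell\ge2$, $Q_{\ell-1}$. Each augmentation has $\theta=\rho\lambda$, the first being blocked by $Y_\ell$. The charges of $X_\ell$ and $Y_\ell$ are now $\rho^2\lambda$ and $\rho\lambda$.

*Step 2:* Augment along $P_\ell$, then $Q_\ell$, and then, if $\ell\ge2$, $R_{\ell-1}$. Each augmentation has $\theta=\rho^2\lambda$, the first being blocked by $X_\ell$. Level $\ell$ now holds $\rho^2\lambda$.

*Step 3:* If $\ell\ge2$, level $\ell-1$ holds $\rho\lambda$; discharge it. Return to step 1 with $\rho^2\lambda$ in place of $\lambda$.

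**Theorem 3** For each $j\ge1$, example 1 has a run of length $\omega^j$ from the zero flow in which the free arcs never form more than $2j$ independent cycles. Its width is $2j+1$.

**Proof:** First saturate each arc $(u_i,t)$ along the path $s,\dots,v_i,u_i,t$. This puts flow $K$ on every arc $(v_i,u_i)$. Next saturate each level arc other than $X_j$ and $Y_j$, by extending the path which consists of that arc alone. Level $j$ now holds $1$, and all other levels hold $0$. Discharge level $j$.

By induction on $\ell$, a discharge of level $\ell$ has length $\omega^\ell$, and in the limit levels $1,\dots,\ell$ hold $0$. Its augmentations total at most $5\ell\lambda$. Indeed, steps 1 and 2 together contribute at most $3\lambda$, and

$$\frac{3\lambda+5(\ell-1)\rho\lambda}{1-\rho^2}=\Big(\frac3\rho+5(\ell-1)\Big)\lambda\le5\ell\lambda .$$

The augmentations made after saturating the arcs $(u_i,t)$ therefore total less than $3j+5j=K$. So no arc $(v_i,u_i)$ is emptied, and no tree arc is filled. The other tree arcs are used only forward. No charge exceeds $1$, and the charge of $Y_j$ never exceeds $\rho$. Hence every augmentation is feasible and has the stated step.

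At each stage, at most two arcs of each level are free, and all other free arcs belong to the tree. Thus $c(x)\le2j$ and $d(x)\le2j+1$. By theorem 2, the width is exactly $2j+1$. ∎

## 6. The Number of Arcs

The need for six vertices in an infinite run was shown by Zwick [8]. A proof is included to cover parallel arcs.

**Lemma 7** A network which has a run of length $\omega$ has at least six vertices.

**Proof:** Call an arc inner if it meets neither $s$ nor $t$. The flow on any other arc changes in only one direction, so such an arc blocks at most once. Eventually, then, every blocking arc is inner.

With five or fewer vertices, a path has at most two inner arcs. Each sufficiently late augmentation takes one inner gap from $\theta$ to $0$ and changes at most one other inner gap. The number of positive inner gaps cannot increase, so it is eventually constant. From then on, the other gap must go from $0$ to $\theta$, and the set of positive values of the inner gaps does not change. The steps are then bounded away from zero, a contradiction. ∎

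**Theorem 4** Let $j\ge1$. A network with a run of length $\omega^j$ has at least $2j+6$ arcs. There is such a run from the zero flow in a network with six vertices and $2j+7$ arcs, and in a network with no parallel arcs and $2j+7+4\lceil\sqrt j\,\rceil$ arcs.

**Proof:** For the first statement, delete all components except the one containing $s$ and $t$. Apply theorem 2 to the run from stage $1$ on. This gives a positive stage with $c(x)\ge2j$. By lemma 1(a), a limit stage can be replaced by an earlier successor stage, so assume the stage is a successor.

Let $e$ be an arc which has just blocked. If deleting $e$ disconnected the network, it would separate $s$ from $t$, and no further augmentation would be possible. So the network without $e$ is connected. It contains all the free arcs, and hence $2j\le n-m$. Lemma 7 gives $n\ge2j+6$.

For the second statement, take vertices $s,t,v_1,\dots,v_4$ and six arcs of capacity $8j$:

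$$(s,v_1),\ (s,v_2),\ (s,v_3),\ (v_2,t),\ (v_3,t),\ (v_4,t).$$

Add $j$ parallel arcs $X_\ell=(v_1,v_3)$, $j$ parallel arcs $Y_\ell=(v_2,v_4)$, and a single arc $W=(v_1,v_4)$ shared by all the levels. Give these the capacities of example 1, and saturate all but $X_j$ and $Y_j$ by paths of three arcs.

The path $s,v_2,v_4,v_1,v_3,t$ lowers the charges of $X_\ell$ and $Y_\ell$ and raises that of $W$. Use it in place of $P_\ell$. The path $s,v_3,v_1,v_4,v_2,t$ lowers the charge of $W$ and raises those of any one $X$-arc and any one $Y$-arc. For $\ell\ge2$, finish step 1 with this path through $X_{\ell-1}$ and $Y_\ell$, and finish step 2 with it through $X_\ell$ and $Y_{\ell-1}$. For $\ell=1$, finish step 1 with $s,v_1,v_4,v_2,t$ and step 2 with $s,v_3,v_1,v_4,t$.

The charges after steps 1 and 2 are the same as before. The six outer arcs are used only forward and are never filled. The run therefore has length $\omega^j$.

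To avoid parallel arcs, put $q=\lceil\sqrt j\,\rceil$. Join $v_1$ to $q$ new vertices, and join $q$ other new vertices to $v_3$, by arcs of capacity $j+1$. Place the $X_\ell$ between distinct pairs of vertices from these two sets. Each new arc carries the sum of the flows on the arcs $X_\ell$ which meet it, so it never shortens a step. Treat the $Y_\ell$ in the same way. ∎

The choice between $2j+6$ and $2j+7$ is left open for $j\ge2$. For $j=1$, the example in [8] has eight arcs.

## 7. Flows with Gains

With gains, theorem 1 cannot be improved. In this section and in example 3, a direction is described by any convenient positive multiple of it.

**Example 2** Take vertices $v_{2j},\dots,v_0$, with a supply of $1$ at $v_{2j}$ and a demand of $2$ at $v_0$. The *main line* consists of the arcs $(v_i,v_{i-1})$, each of gain $1$. For $\ell=1,\dots,j$, level $\ell$ consists of

$$X_\ell=(v_{2\ell},v_{2\ell-2})\ \text{ of gain }\tfrac14,\qquad W_\ell=(v_{2\ell},v_{2\ell-1})\ \text{ of gain }\tfrac12 .$$

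All capacities are $2$. Two augmentations are used at level $\ell$.

*$T_\ell$:* Remove the whole flow $\lambda$ from $X_\ell$, and send it along $W_\ell$ and $(v_{2\ell-1},v_{2\ell-2})$ instead. This leaves a surplus $\lambda/4$ at $v_{2\ell-2}$. Send the surplus down the main line to $v_0$.

*$H_\ell$:* Remove the whole flow $\lambda$ from $W_\ell$, and add $\lambda/2$ to the parallel arc of the main line. This leaves a surplus $\lambda/2$ at $v_{2\ell}$. Send the surplus along $X_\ell$, then along $X_{\ell-1}$ if $\ell\ge2$, and then down the main line to $v_0$.

In each case the support consists of a cycle whose gain is not $1$, a path from that cycle to $v_0$, and the artificial at $v_0$. Such a support is minimal. The artificial decreases, so these are directions.

**Theorem 5** For each $j\ge1$, example 2 has a run of length $\omega^j$ and width $j$ from the zero flow.

**Proof:** First send the whole supply along $X_j$ and down the main line.

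Suppose $X_\ell$ carries $\lambda$ and the other arcs of levels $1,\dots,\ell$ are empty. To discharge level $\ell$, perform $T_\ell$ and then $H_\ell$. Now $X_\ell$ carries $\lambda/2$. If $\ell\ge2$, then $X_{\ell-1}$ carries $\lambda/8$; discharge level $\ell-1$. Repeat with $\lambda/2$ in place of $\lambda$. By induction, this has length $\omega^\ell$ and empties levels $1,\dots,\ell$ in the limit. The required run is the discharge of level $j$.

The network has no directed cycle, and no gain exceeds $1$. So no arc carries more than $1$, and at most $1$ reaches $v_0$. Each of the augmentations $T_\ell,H_\ell$ is therefore feasible and is blocked by the arc it empties.

The main line and the artificial at $v_0$ form a basis. After the first augmentation, the only other free variables are level arcs, at most one from each level. Hence the width is at most $j$, and by theorem 1 it is exactly $j$. ∎

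## 8. Augmenting in an Undirected Graph

An odd cycle can halve a gap. Because of this, a limit costs only one dimension, as it does with gains. The outermost limit still costs one more, as it does in a network. In the next two lemmas, the run is in an undirected graph and has limit length $\Lambda$.

**Lemma 8** Suppose $d(x)=1$ at a late stage $\xi$. Then $z-x=\Delta g$ for a direction $g$, the step is $\Delta/2$, and a blocking variable $k$ has $|g_k|=\frac12$ and $|p_k|=1$. Furthermore, $\Lambda=\xi+\omega$.

**Proof:** The vector $z-x$ spans $L(x)$, so its support is minimal, and it equals $\Delta g$ for a direction $g$. Every gap is therefore $0$, $\Delta/2$ or $\Delta$. A blocking variable has $r_k=\theta|p_k|>0$, where $\theta<\Delta$ and $|p_k|$ is $\frac12$ or $1$. This forces $|p_k|=1$ and $r_k=\theta=\Delta/2$.

After the step, every gap is a multiple of $\Delta/4=\Delta'/2$, and by lemma 1(d) it is at most $\Delta'$. So the gaps are again $0$, $\Delta'/2$ or $\Delta'$, and the argument repeats. Each step halves $\Delta$, and hence $\Lambda=\xi+\omega$. ∎

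**Lemma 9** The equation $d(x)=1$ cannot hold at infinitely many consecutive late stages.

**Proof:** For a direction $g$, let $S(g)$ be the set of variables with $|g_k|=1$. For a path this set is empty. For a flower it consists of the artificial at the root and the edges of the stem.

Suppose $z-x=\Delta g$ and $z-x'=\Delta'g'$ at consecutive late stages of nullity one. By lemma 8,

$$2g=p+g'. \tag{4}$$

Therefore $S(g)$ is contained in both $S(p)$ and $S(g')$. It suffices to show that $S(g')\ne S(g)$.

A blocking variable is in $S(p)$ but not in $S(g)$, so $p$ is a flower. Let $C$ be its cycle. The left side of (4) is integral, so $g'$ is fractional exactly on the edges of $C$. Hence $g'$ is also a flower with cycle $C$.

If $S(g')=S(g)$, then $S(g')$ is a proper subset of $S(p)$. The two flowers then have the same root, and the stem of $g'$ is a proper initial part of the stem of $p$. Such a stem does not reach $C$, a contradiction. ∎

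**Theorem 6** In an undirected graph with finite real data, a run of length at least $\omega^j$, $j\ge1$, has width at least $j+1$.

**Proof:** Stop the run at stage $\omega^j$. If $j=1$, use lemma 1(c) and lemma 9. If $j\ge2$, lemma 1(c) and lemma 8 show that every late stage has nullity at least $2$. Apply lemma 2 with $a=1$ to a run of length $\omega^{j-1}$ ending at a late stage. The width is at least $2+(j-1)$. ∎

**Example 3** Fix $j\ge1$ and put $K=2j+2$. Take vertices $q,q',o$ and the edge $[q,q']$. For $\ell=1,\dots,j$, add vertices $u_\ell,v_\ell$ and the edges

$$X_\ell=[q',v_\ell],\qquad [v_\ell,u_\ell],\qquad W_\ell=[u_\ell,o],\qquad [o,v_\ell].$$

The last three form triangle $\ell$. The edges $X_\ell$ and $W_\ell$ form level $\ell$ and have capacity $1$. All other edges have capacity $2K$.

The right-hand side is $K+1$ at each $u_\ell$. It is $2K$ at $v_\ell$ for $\ell<j$, and $2K+1$ at $v_j$. At each of $q,q',o$ it is $(j+1)(K+1)$.

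The *charge* of $X_\ell$ is its value, and the charge of $W_\ell$ is $1$ minus its value. The following augmentations are used.

| Name | Direction | Charge taken from $\lambda$ to $0$ | Charges raised |
|---|---|---|---|
| $H_\ell$ | stem $q,q',v_\ell$ and triangle $\ell$ | $X_\ell$ | $W_\ell$ by $\lambda/2$ |
| $T_1$ | path $q',v_1,u_1,o$ | $W_1$ | $X_1$ by $\lambda$ |
| $T_\ell$, $\ell\ge2$ | stem $q',v_\ell,u_\ell,o$ and triangle $\ell-1$ | $W_\ell$ | $X_\ell$ by $\lambda$, and $W_{\ell-1}$ by $\lambda/2$ |

Call $\lambda$ the amount of the augmentation. No variable changes by more than the amount.

**Theorem 7** For each $j\ge1$, example 3 has a run of length $\omega^j$ and width $j+1$ which starts with all edges at zero. All of its data are integers.

**Proof:** Begin with augmentations on single edges. Raise $X_j$ and all the $W_\ell$ to $1$. Then raise each $[v_\ell,u_\ell]$ to $K$, which exhausts the artificial at $u_\ell$. Then raise each $[o,v_\ell]$ to $K$, which exhausts the artificial at $v_\ell$. All these solutions are basic. Now perform $H_j$ with amount $1$. The only positive charge is then a charge of $\frac12$ on $W_j$.

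Suppose $W_\ell$ has charge $\lambda$ and all other charges in levels $1,\dots,\ell$ are zero. To discharge level $\ell$, first perform $T_\ell$. If $\ell\ge2$, this puts charge $\lambda/2$ on $W_{\ell-1}$; discharge level $\ell-1$. Then perform $H_\ell$, which puts charge $\lambda/2$ on $W_\ell$, and repeat.

By induction, this has length $\omega^\ell$ and leaves no charge in levels $1,\dots,\ell$. Its amounts total

$$2\Big(2\lambda+4(\ell-1)\frac\lambda2\Big)=4\ell\lambda .$$

Discharge level $j$. The amounts, including that of the first $H_j$, total $1+2j<K$. Hence the edges $[v_\ell,u_\ell]$ and $[o,v_\ell]$ stay strictly between their bounds. The edge $[q,q']$ only increases and is never filled, and the artificials at $q,q',o$ stay positive. No charge exceeds $1$. Every augmentation is therefore feasible and is blocked as stated.

The edges $[q,q']$, $[o,v_\ell]$ and $[v_\ell,u_\ell]$, together with the artificials at $q'$ and $o$, form a rooted spanning forest, and hence a basis. After the single-edge augmentations, the only other free variables are the artificial at $q$ and at most one edge of each level. The width is thus at most $j+1$, and by theorem 6 it is exactly $j+1$. ∎

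For $j=1$, the graph is a triangle with a tail of two edges. Lemma 12 of [6] shows that on integer data the alternating path algorithm uses only integers and halves. Here the same two kinds of augmentation, made on faces of dimension two, produce every denominator $2,4,8,\dots$ and do not terminate.
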